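# Transport Analysis of the Diffusion Velocity Method: Convergence to the Heat Equation and the Sharp Number of Particles

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the diffusion velocity method of Degond and Mustieles (1990), which solves the heat equation by moving $N$ particles against the score of their own kernel density estimate. We address its *convergence* (do the particles follow the heat equation?) and its *cost* (how many particles are needed?). To our knowledge, convergence has been proved only for other equations or for modified schemes. In the terms of the transport analysis of Sonoda and Murata, the method is a deep denoising autoencoder (DAE) whose displacements are reversed. For the Gaussian kernel of variance $\varepsilon\to0$ in $\mathbb R^m$ and independent initial particles, we prove that the method converges to the heat flow at all times if and only if $N\varepsilon^{m/2}\to\infty$. The density estimate converges at a polynomial rate, the trajectories also converge, and time steps of size $o(\varepsilon/\log N)$ are allowed. The initial density may be any density whose logarithm is a semiconvex function plus a Hölder function. This includes every probability measure smoothed by Gaussian noise.

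## 1 Introduction

Deterministic particles have been used to simulate diffusion for decades, but the simplest such scheme has lacked a convergence theory. The heat equation $\partial_tu=\triangle u$ is a continuity equation with velocity $-\nabla\log u$. Degond and Mustieles (1990) replaced $u$ in the velocity by a kernel estimate. With $\nu_\varepsilon$ the density of $N(0,\varepsilon I)$, their *diffusion velocity method* is
$$
\dot x_i=-\nabla\log[\nu_\varepsilon*\mu^N_t](x_i),\qquad \mu^N_t=\frac1N\sum_{j=1}^N\delta_{x_j(t)}.\tag{1}
$$
We ask two questions. *Does $\mu_t^N$ converge to the heat flow as $\varepsilon\to0$? How fast must $N$ grow?*

There are two technical obstacles. First, the velocity has the density estimate in its denominator, and this estimate has no positive lower bound on $\mathbb R^m$. Second, the Lipschitz constant of (1) is at least of order $1/\varepsilon$. A direct comparison of the particles with their mean-field limit therefore loses a factor exponential in $1/\varepsilon$.

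The scheme (1) is closely related to the work of Sonoda and Murata (2019). They regarded the Gaussian denoising autoencoder (DAE) trained on a distribution $\mu$, which is a posterior mean, as the transport map
$$
g_\varepsilon[\mu](x)=x+\varepsilon\nabla\log[\nu_\varepsilon*\mu](x).\tag{2}
$$
They identified the infinitely deep DAE with the backward heat equation and with a Wasserstein gradient flow of the Shannon entropy. From this viewpoint, (1) is an infinitely deep DAE, retrained on the particles at every instant, with every displacement reversed.

Three steps of our proof can be restated in these terms. Lemma 1 controls the denominator, which is the Bayes normalization of the DAE, without any lower bound on it. The Jacobian of the DAE is a covariance, and a lower bound on it is the one-sided estimate that the Gaussian kernel requires. Finally, the gradient flow of the entropy has infinite total action, whereas the action available to the particles is of order $N\varepsilon^{m/2}$. This last comparison shows that our condition on $N$ is necessary.

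### 1.1 Contributions of This Study

- We prove that the heat flow is stable among all approximate solutions of the method, atomic or not, with constants independent of $\varepsilon$ (Theorems 3 and 4). In particular, the nonlocal equation of Degond and Mustieles converges to the heat equation at a polynomial rate (Corollary 5).
- We prove that $N\varepsilon^{m/2}\to\infty$ is necessary and sufficient for convergence of the particle method, in continuous or discrete time (Theorem 7).
- We show that one vanishingly small perturbation of the initial particles extends the convergence to every initial probability measure (Corollary 9).

### 1.2 Related Work

#### 1.2.1 Does the Method Converge?

Lacombe and Mas-Gallic (1999) studied short-time existence for the mean-field equation at fixed bandwidth. Without the denominator, the limit is the quadratic porous medium equation, and convergence was proved by Oelschläger (1990) and by Lions and Mas-Gallic (2001).

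For linear diffusion, later authors changed the scheme. Carrillo, Craig and Patacchini (2019), who also review the history, added a term that makes it an exact Wasserstein gradient flow. Craig, Jacobs and Turanova (2023) and Carrillo, Esposito, Skrzeczkowski and Wu (2024) proved convergence to the heat equation for gradient flows of further regularized entropies. These results do not cover (1). We know of no earlier proof that (1) converges to the heat equation, even with $N=\infty$, apart from explicit solutions.

#### 1.2.2 Denoisers and Attention as Flows

For an empirical measure, (2) is softmax self-attention with a squared-distance score. Heat equations were derived from attention by Sander et al. (2022) for the Sinkhorn normalization, and by Bruno, Pasqualotto and Agazzi (2025) on the sphere. Smart et al. (2026) treat the backward direction under an assumed stability estimate. Well-posedness and propagation of chaos for normalized Gaussian attention with noncompact laws are proved in arXiv:2612.16942. We compare the particles directly with the heat flow and do not pass through the mean-field equation.

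#### 1.2.3 Where Do the Tools Come From?

The closest earlier argument is that of Oelschläger (1990), who tracked the $L^2$ distance between a smoothed empirical measure and the limit. This is now called a modulated energy (Serfaty, 2020), and our symmetrization of the transport term is standard in that method. Lemma 1 is a form of the covering lemma of kernel regression (Devroye and Wagner, 1980). Lemma 2 uses heat estimates of the type proved by Hamilton (1993). The iteration that absorbs a logarithmic loss goes back to Yudovich (1963). The new steps are the treatment of the denominator in Step 2 of Appendix B, the one-sided estimate in Step 3, and the necessity argument.

### 1.3 Background

Let $Y\sim\mu$ be observed with additive noise $N(0,tI)$. The optimal DAE is the posterior mean of $Y$. Differentiation under the integral sign gives (2) and
$$
\nabla g_t[\mu](x)=I+t\nabla^2\log[\nu_t*\mu](x)=t^{-1}\operatorname{Cov}(Y\mid x)\succeq0.\tag{3}
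$$

We write $W_2\in[0,\infty]$ for the quadratic Wasserstein distance. It is jointly lower semicontinuous under weak convergence (Villani, 2009). The heat flow is the $W_2$-gradient flow that increases the Shannon entropy (Jordan, Kinderlehrer and Otto, 1998). We use this last fact only as a guide.

### Organization of This Paper

Section 2 sets up the framework. Section 3 states the stability theorems, and Section 4 applies them to finitely many particles and layers. Section 5 gives examples. The longer proofs are in the appendices.

## 2 Transport Analysis of the Reversed DAE

Throughout, $0<\varepsilon\le1$, the data distribution $\pi$ is a probability measure on $\mathbb R^m$, and $u_t=\nu_{2t}*\pi$ is its heat flow. Constants $C,c,\kappa>0$ depend only on $m$, $\pi$ and the time horizon $T$.

### 2.1 Transport and Residual

**Definition 1.** A *transport* is a random absolutely continuous path $(X_t)_{0\le t\le T}$ in $\mathbb R^m$ with $\mathbb E\int_0^T|\dot X_t|\,dt<\infty$. We write
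$$
\mu_t=\operatorname{law}(X_t),\qquad \rho_t=\nu_\varepsilon*\mu_t,\qquad s_t=\nabla\log\rho_t .
$$
Its *residual* $r_t$ and *total residual* $\mathcal R$ are given by
$$
\dot X_t=-s_t(X_t)-r_t,\qquad \mathcal R=\mathbb E\int_0^T\rho_t(X_t)|r_t|^2\,dt .
$$

A system of $N$ particles is a transport: choose one particle uniformly at random. If $\mathcal R=0$, the pushforward solves the nonlocal equation
$$
\partial_t\mu_t=\nabla\cdot\big[\mu_t\nabla\log(\nu_\varepsilon*\mu_t)\big].\tag{4}
$$
A nonzero residual can represent time discretization or an imperfectly trained DAE.

### 2.2 Distance between Pushforward Measures

For a finite signed measure $f$, put
$$
\|f\|_\varepsilon^2=\iint\nu_\varepsilon(x-y)\,df(x)\,df(y)=\|\nu_{\varepsilon/2}*f\|_{L^2}^2=(2\pi)^{-m}\int e^{-\varepsilon|\xi|^2/2}|\hat f(\xi)|^2d\xi .
$$
This norm decreases in $\varepsilon$ and is at most $\|f\|_{L^2}$. Since $\nu_{\varepsilon/2}\le2^{m/2}\nu_\varepsilon$, every *positive* measure also satisfies
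$$
\|\mu\|_{\varepsilon/2}^2\le2^{m/2}\|\mu\|_\varepsilon^2.\tag{5}
$$

Fix $\psi_1,\psi_2,\ldots\in C_c^\infty$ with dense span in $C_0(\mathbb R^m)$, and with supremum, $L^2$ and Lipschitz norms at most one. Then $d(\mu,\mu')=\sum_j2^{-j}|\int\psi_j\,d(\mu-\mu')|$ is a bounded metric for weak convergence of probability measures, and
$$
d(\nu_t*\mu,\mu)\le\sqrt{mt},\qquad d(\mu,\mu')\le\|\mu-\mu'\|_\varepsilon+C\sqrt\varepsilon.\tag{6}
$$

The next lemma replaces a lower bound on the denominator.

**Lemma 1.** *Let $\mu$ be any probability measure and $\lambda=\mu/(\nu_\varepsilon*\mu)$. Then $\lambda(B_R)\le CR^m$ for balls of radius $R\ge1$, and*
$$
\int|\nu_{\varepsilon/2}*h|^p\,d\lambda\le C\|h\|_{L^p}^p,\qquad p=1,2.
$$

**Proof.** On a cube $Q$ of side $\sqrt\varepsilon$ we have $\nu_\varepsilon*\mu\ge c\,\varepsilon^{-m/2}\mu(Q)$. Hence $\lambda(Q)\le C\varepsilon^{m/2}$. Summing over a grid of cubes gives the first claim and $\nu_{\varepsilon/2}*\lambda\le C$. The second claim follows from Jensen's inequality and Fubini's theorem. ∎

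### 2.3 Regular Data and the Limit Flow

**Definition 2.** The distribution $\pi$ is *regular* if there are $\Lambda\ge1$ and $\alpha\in(0,1/2]$ such that
$$
\nabla g_t[\pi](x)\succeq(1-\Lambda t^\alpha)I,\qquad x\in\mathbb R^m,\ t>0 .
$$

That is, a DAE trained on $\pi$ with little noise contracts distances only a little. By (3), the condition is automatic for $t\ge1$, and every distribution satisfies it with $\alpha=0$. Section 5 gives a large regular class and shows that $\alpha=0$ is not enough.

**Lemma 2.** *A regular $\pi$ has a density $u_0$, and $M=1+\sup_{t\ge0}\|u_t\|_{L^\infty}$ is finite. Put $\ell_t=1+\log(M/u_t)$ and $a(t)=t^{\alpha/2-1}$. For $0<t\le T+1$,*
$$
\nabla^2\log u_t\succeq-\Lambda t^{\alpha-1}I,\tag{7}
$$
$$
\|u_t-u_0\|_{L^2}^2\le Ct^\alpha,\tag{8}
$$
$$
|\nabla\log u_t|^2+\frac{|\nabla^2u_t|}{u_t}\le Ca(t)\,\ell_t,\qquad \ell_t(x)\le C(1+|x|^2).\tag{9}
$$

The proof is in Appendix A. By (9), the field $-\nabla\log u_t$ has linear growth and is locally Lipschitz, with constants integrable in time. Therefore
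$$
\dot\varphi_t(x)=-\nabla\log u_t(\varphi_t(x)),\qquad\varphi_0(x)=x
$$
defines a unique global flow. It is the time reversal of the continuous DAE of Sonoda and Murata.

## 3 Stability of the Reversed DAE

For a transport, let
$$
\eta=\varepsilon+\|\mu_0-\pi\|_\varepsilon^2+\mathcal R .
$$

### 3.1 Pushforward Measure

**Theorem 3.** *Let $\pi$ be regular and $T>0$. There are $C,c>0$ and $\kappa\in(0,1]$ such that every transport with $\eta\le c$ satisfies*
$$
\sup_{t\le T}\|\mu_t-u_t\|_\varepsilon^2\le C\eta^\kappa .
$$

The proof is in Appendix B. No density or moment of $\mu_t$ is assumed.

### 3.2 Transport Map

**Theorem 4.** *Let $\pi$ be regular. Along any sequence of bandwidths and transports with $\eta\to0$,*
$$
\mathbb E\Big[1\wedge\sup_{t\le T}|X_t-\varphi_t(X_0)|\Big]\to0 .
$$

The proof is in Appendix C.

### 3.3 Infinitely Many Particles

**Corollary 5.** *Let $\pi$ be regular. For each $\varepsilon$ there is a transport with $\mu_0=\pi$ and $\mathcal R=0$. For small $\varepsilon$, every such solution of (4) satisfies $\sup_{t\le T}\|\mu_t-u_t\|_\varepsilon^2\le C\varepsilon^\kappa$.*

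**Proof.** The estimate is Theorem 3 with $\eta=\varepsilon$. For existence, Jensen's inequality for the posterior mean and Lemma 1 give, for every $\mu$,
$$
\int|\nabla\log(\nu_\varepsilon*\mu)|^2d\mu\le\varepsilon^{-2}\iint|x-y|^2\nu_\varepsilon(x-y)\,d\mu(y)\,d\lambda(x)\le\frac C\varepsilon\int\nu_{2\varepsilon}*\mu\,d\lambda\le\frac C\varepsilon.
$$
Fix $\varepsilon$ and solve (1) from empirical measures that converge to $\pi$. These transports have $\mathbb E\int_0^T|\dot X_t|^2dt\le C/\varepsilon$, so their laws are tight in $C([0,T];\mathbb R^m)$, and every limit obeys the same bound. Along a convergent subsequence, $\rho$ and $\nabla\rho$ converge locally uniformly in $(t,x)$. The limit of $\rho$ is positive, so $s$ converges locally uniformly too. The identity $X_t=X_0-\int_0^ts_{t'}(X_{t'})\,dt'$ therefore passes to the limit. ∎

## 4 Finitely Many Particles and Layers

### 4.1 Composition of Reversed DAEs

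Given a step $\tau>0$, the $k$-th layer trains a DAE on the current particles and reverses its displacement:
$$
x_i((k+1)\tau)=x_i(k\tau)-\frac\tau\varepsilon\Big(g_\varepsilon[\mu^N_{k\tau}](x_i(k\tau))-x_i(k\tau)\Big).\tag{10}
$$
We interpolate linearly between layers. By $\tau=0$ we mean (1). Put
$$
n=\frac N{\nu_\varepsilon(0)},\qquad\gamma=\frac{\tau\log N}\varepsilon,\qquad\mathcal E=\frac1{N^2}\sum_{i\ne j}\nu_\varepsilon(x_i(0)-x_j(0)).
$$
Thus $n$ is a constant multiple of $N\varepsilon^{m/2}$.

**Lemma 6.** *If $N\ge3$ and $\gamma\le1/40$, then for every initial configuration,*
$$
\int_0^\infty\frac1N\sum_i\rho_t(x_i)|\dot x_i|^2\,dt\le\mathcal E,\qquad\mathcal R\le(14\gamma)^2\mathcal E .
$$

The proof is in Appendix D.

### 4.2 The Sharp Number of Particles

We write $\mathbf E$ for expectation over the initial sample.

**Theorem 7.** *Let $x_1(0),\dots,x_N(0)$ be independent samples from a regular $\pi$. Let $\varepsilon=\varepsilon_N\to0$, and let $\tau=\tau_N\ge0$ satisfy $\gamma\to0$. The following are equivalent as $N\to\infty$.*

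*(a) $N\varepsilon^{m/2}\to\infty$.*

*(b) For every $t>0$, $\mu_t^N\to u_t$ weakly in probability.*

*(c) For every $T$, $\ \frac1N\sum_i1\wedge\sup_{t\le T}|x_i(t)-\varphi_t(x_i(0))|\to0$ in probability.*

*Moreover, whenever $N\ge3$ and $\gamma\le1/40$,*
$$
\mathbf E\Big[1\wedge\sup_{t\le T}\|\mu^N_t-u_t\|_\varepsilon^2\Big]\le C\Big(\varepsilon+\frac1{N\varepsilon^{m/2}}+\gamma^2\Big)^\kappa.\tag{11}
$$

**Proof.** By independence,
$$
\mathbf E\|\mu^N_0-\pi\|_\varepsilon^2=\frac{\nu_\varepsilon(0)-\|\pi\|_\varepsilon^2}N\le\frac1n,\qquad\mathbf E\,\mathcal E\le\|u_0\|_{L^2}^2 .
$$
Lemma 6 gives $\mathbf E\eta\le\varepsilon+1/n+C\gamma^2$. By Theorem 3, the random variable in (11) is at most $C\eta^\kappa$; for $\eta>c$ this holds after enlarging $C$. Jensen's inequality proves (11). Hence (a) implies (b) by (6), and (a) implies (c) by Theorem 4.

By the law of large numbers, (c) implies $\mu_t^N\to\varphi_{t\sharp}\pi$ weakly in probability. Applying this to one sequence that satisfies (a) shows that $\varphi_{t\sharp}\pi=u_t$. Thus (c) implies (b).

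Finally, suppose that (b) holds and that $n\le n_0$ along a subsequence. Each particle contributes to its own density estimate, so $\rho_t(x_i)\ge1/n$. Lemma 6 then bounds the total action:
$$
\mathbf E\int_0^\infty\frac1N\sum_i|\dot x_i|^2\,dt\le n\|u_0\|_{L^2}^2.\tag{12}
$$
Put $t_k=4^k$. By the Cauchy–Schwarz inequality, the action on $[t_k,t_{k+1}]$ is at least $W_2^2(\mu^N_{t_k},\mu^N_{t_{k+1}})/(3t_k)$. Lower semicontinuity and Fatou's lemma give
$$
\sum_{k\ge0}\frac{W_2^2(u_{t_k},u_{4t_k})}{3t_k}\le n_0\|u_0\|_{L^2}^2 .
$$
Under the dilation $x\mapsto x/\sqrt{t_k}$, the two measures converge weakly to $N(0,2I)$ and $N(0,8I)$, whose squared distance is $2m$. The terms of the series therefore have lower limit at least $2m/3$, a contradiction. Thus (b) implies (a). ∎

By (12), the expected mean squared displacement at time $t$ is at most $nt\|u_0\|_{L^2}^2$. Hence, if $N\varepsilon^{m/2}\to0$, the particles do not move in the limit.

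## 5 Examples

### 5.1 Regular Distributions

**Theorem 8.** *Let $u_0=e^{\psi+\chi}$ be a probability density. Assume that $\psi+L|x|^2/2$ is finite and convex, and that $|\chi(x)-\chi(y)|\le L|x-y|^\beta$ for $|x-y|\le1$, where $L\ge0$ and $\beta\in(0,1]$. Then $u_0$ is regular with $\alpha=\beta/2$.*

**Proof.** Let $t\le1$. Mollifying at scale $\sqrt t$ gives $\chi=\chi_1+\chi_2$ with $|\nabla^2\chi_1|\le Ct^{\alpha-1}$ and $|\chi_2|\le Ct^\alpha$. Put $q=e^{\psi+\chi_1}$ and $L_t=L+Ct^{\alpha-1}$.

For each $y$, the function $x\mapsto q(x-y)e^{L_t|x|^2/2}$ is log-convex. Mixtures preserve log-convexity, so $\nabla^2\log(\nu_t*q)\succeq-L_tI$. By (3), the posterior covariance for the prior proportional to $q$ is at least $t(1-tL_t)I$.

Replacing $q$ by $qe^{\chi_2}$ multiplies the posterior density by a factor of at least $e^{-2\|\chi_2\|_\infty}$. A variance is a minimum of mean squared deviations, so each directional variance is multiplied by at least the same factor. Hence $\nabla g_t[u_0]\succeq(1-Ct^\alpha)I$. ∎

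By (3), this class contains $\nu_\sigma*\pi$ for every probability measure $\pi$ and every $\sigma>0$. It also contains finite mixtures of nondegenerate Gaussians, Laplace distributions and Cauchy distributions.

### 5.2 Normal Distribution and Point Mass

For $\pi=N(0,v_0I)$, equation (4) has the solution $N(0,v_tI)$ with $\dot v_t=2v_t/(v_t+\varepsilon)$. Hence
$$
v_t+\varepsilon\log(v_t/v_0)=v_0+2t .
$$
For fixed $v_0>0$, the error in the variance is of order $\varepsilon$.

For $\pi=\delta_0$, all particles coincide and never move, whatever $N$ and $\varepsilon$ are. Thus Theorem 7 fails if $\alpha=0$ is allowed in Definition 2.

### 5.3 Arbitrary Distributions

One initial corruption removes this obstruction.

**Corollary 9.** *Let $\pi$ be any probability measure. Assume $\varepsilon\to0$, $\gamma\to0$ and $N\varepsilon^{m/2}\to\infty$. There is a sequence $\sigma_N\to0$ such that particles sampled independently from $\nu_{\sigma_N}*\pi$ satisfy $\mathbf E\sup_{t\le T}d(\mu_t^N,u_t)\to0$ for every $T$.*

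**Proof.** Apply (11) and (6) to the regular distribution $\nu_{1/k}*\pi$ with $T=k$. This gives an increasing sequence $N_k$ such that, for this initial law and $N\ge N_k$,
$$
\mathbf E\sup_{t\le k}d(\mu^N_t,u_t)\le2\sqrt{m/k}.
$$
Take $\sigma_N=1/k$ for $N_k\le N<N_{k+1}$. ∎

## 6 Discussion

We analyzed the diffusion velocity method, which can be viewed as a reversed deep DAE. For regular data, Sections 3 and 4 answer both questions of the introduction. The method converges to the heat equation without modification, and it does so for all times exactly when the number of particles per kernel volume diverges. This is also the classical condition for consistency of a kernel density estimate. The depth needed on a unit time interval is only slightly more than $\varepsilon^{-1}\log N$.

Some questions remain open. Regularity excludes densities with zeros, jumps, or tails lighter than every Gaussian. For these we prove convergence only after the perturbation of Corollary 9. The exponent $\kappa$ from our proof is small, and we do not claim that it is optimal. We have not treated other kernels or an additional drift.

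## Appendix A. Proof of Lemma 2

Inequality (7) follows from (3) and Definition 2, for all $t>0$. Consequently,
$$
\partial_t\log u_t=\triangle\log u_t+|\nabla\log u_t|^2\ge-m\Lambda t^{\alpha-1},
$$
so $u_{t'}\le e^{Ct^\alpha}u_t$ for $0<t'<t$. Taking $t=1$ shows that the $u_{t'}$ are uniformly bounded. Letting $t'\to0$ shows that $\pi$ has a density $u_0\le e^{Ct^\alpha}u_t$. Therefore $\|u_t-u_0\|_{L^1}=2\int(u_0-u_t)_+\le Ct^\alpha$, which gives (8).

Put $L=\Lambda t^{\alpha-1}$ and $p=\nabla\log u_t(x)$. By (7),
$$
\log M\ge\log u_t(x+p/L)\ge\log u_t(x)+|p|^2/(2L).
$$
Hence
$$
|\nabla\log u_t|^2\le2\Lambda t^{\alpha-1}\log(M/u_t).\tag{13}
$$

Next, $u_t=\nu_t*u_{t/2}$. Let $\langle\cdot\rangle$ be the average over $y$ with the posterior density $\nu_t(x-y)u_{t/2}(y)/u_t(x)$. Then
$$
\big\langle e^{|x-y|^2/4t}\big\rangle\le\frac{2^{m/2}M}{u_t(x)},\qquad\Big\langle\frac M{u_{t/2}(y)}\Big\rangle=\frac M{u_t(x)} .
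$$
Jensen's inequality and (13) give $\langle|x-y|^2\rangle\le Ct\,\ell_t(x)$ and $\langle|\nabla\log u_{t/2}(y)|^2\rangle\le Ct^{\alpha-1}\ell_t(x)$. Placing one derivative on each factor of the convolution, we obtain
$$
\frac{|\nabla^2u_t(x)|}{u_t(x)}\le\frac1t\big\langle|x-y|\,|\nabla\log u_{t/2}(y)|\big\rangle\le Ca(t)\,\ell_t(x).
$$
Together with (13), this is the first part of (9).

It follows that $|\partial_t\ell_t|=|\triangle u_t|/u_t\le Ca(t)\ell_t$. Since $a$ is integrable on $(0,T+1)$, we get $\ell_t\le C\ell_1$. By (13), $\sqrt{\ell_1}$ is Lipschitz, which proves the second part. ∎

## Appendix B. Proof of Theorem 3

Fix $\delta\in(0,1/2]$ with $\sqrt\varepsilon\le\delta^6$, and put
$$
\bar u_t=u_{t+\delta},\qquad U_t=\nu_\varepsilon*\bar u_t=u_{t+\delta+\varepsilon/2},\qquad w_t=\nabla\log(U_t+\delta).
$$
Suppressing $t$, write
$$
f=\mu-\bar u,\qquad S=\nu_{\varepsilon/2}*f,\qquad F=\nu_{\varepsilon/2}*S=\rho-U,\qquad D=\|f\|_\varepsilon^2=\|S\|_{L^2}^2 .
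$$
We show that, for almost every $t\in(0,T)$,
$$
D'+\int\rho\,|s-w|^2d\mu\le C_1a(t)\big[\log(1/\delta)\,D+\delta^{1/2}\big]+\mathbb E\big[\rho(X_t)|r_t|^2\big],\tag{14}
$$
where $C_1$ does not depend on $\varepsilon$, $\delta$ or the transport.

With $X'$ an independent copy of $X$, we have $D=\mathbb E\nu_\varepsilon(X_t-X'_t)-2\mathbb EU(X_t)+\int\bar uU$. Thus $D$ is absolutely continuous, and
$$
D'=2\mathbb E[\nabla F(X_t)\cdot\dot X_t]+2\int\nabla F\cdot\nabla\bar u\,dx=\mathrm I+\mathrm{II}+\mathrm{III},
$$
where
$$
\mathrm I=-2\mathbb E\big[\nabla F\cdot(s-w+r)\big],\qquad\mathrm{II}=-2\int\nabla F\cdot w\,df,\qquad\mathrm{III}=2\int\nabla F\cdot(\nabla\bar u-\bar uw)\,dx .
$$
Functions inside $\mathbb E$ are evaluated at $X_t$. We will use that $a=a(t)$ is decreasing and that $1+t^{\alpha-1}\le Ca(t)$ on $(0,T]$.

### Step 1. The comparison field

Let $\theta=U/(U+\delta)$ and $\ell=1+\log(M/U)$. Then $w=\theta\nabla\log U$, and by (7),
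$$
\nabla w=\theta\nabla^2\log U+\theta(1-\theta)\nabla\log U\otimes\nabla\log U\succeq-\Lambda t^{\alpha-1}I.\tag{15}
$$
By (9), $|w|^2\le Ca\theta^2\ell$ and $|\nabla w|\le Ca\theta\ell$.

If $U\ge\delta$, then $\ell\le1+\log(M/\delta)$. If $U<\delta$, then $\theta\log(\delta/U)\le1$. In both cases $\theta\ell\le C\log(1/\delta)$, so
$$
|w|^2+|\nabla w|\le Ca\log(1/\delta).\tag{16}
$$
Also $\delta\theta\le\min(\delta,U)\le\delta^{1/4}U^{3/4}$ and $U^{1/4}\ell\le C$. Therefore
$$
\delta^2|w|^2\le Ca\,\delta^{1/2}U,\qquad\delta|\nabla w|\le Ca\,\delta^{1/4}U^{1/2}.\tag{17}
$$

Finally, $\|\nabla^ku_{t'}\|_{L^p}\le C\delta^{-k/2}$ for $t'\ge\delta$, $k\le4$ and $p\in\{2,\infty\}$. Since $U+\delta\ge\delta$ and $U-\bar u=\int_0^{\varepsilon/2}\triangle u_{t+\delta+t'}\,dt'$, we have the crude bounds
$$
|w|+|\nabla w|\le C\delta^{-3},\qquad|\nabla^2w|\le C\delta^{-5},\qquad\|\bar u-U\|_{H^2}\le C\varepsilon\delta^{-2}.\tag{18}
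$$

### Step 2. The denominator

Since $\nabla\rho=\rho s$ and $\nabla U=(U+\delta)w$,
$$
\nabla F=\rho\,(s-w)+(F-\delta)\,w .
$$
Put $A_1=\sqrt\rho\,(s-w)$, $A_2=(F-\delta)w/\sqrt\rho$ and $A_3=\sqrt\rho\,r$. The integrand of $\mathrm I$ is
$$
-2(A_1+A_2)\cdot(A_1+A_3)=-|A_1+A_2+A_3|^2-|A_1|^2+|A_2|^2+|A_3|^2 .
$$
We discard the first square. The only remaining division by $\rho$ is in $A_2$, where it produces the measure $\lambda=\mu/\rho$ of Lemma 1. By that lemma, $\int F^2d\lambda\le CD$ and $\int U\,d\lambda\le C$. Thus (16) and (17) give
$$
\mathbb E|A_2|^2\le2\int(F^2+\delta^2)|w|^2d\lambda\le Ca\big[\log(1/\delta)D+\delta^{1/2}\big].
$$
Consequently,
$$
\mathrm I\le-\int\rho|s-w|^2d\mu+Ca\big[\log(1/\delta)D+\delta^{1/2}\big]+\mathbb E[\rho|r|^2].
$$

### Step 3. The transport term

Write $z=x-y$. By symmetrization,
$$
\mathrm{II}=\iint\frac{z\cdot(w(x)-w(y))}\varepsilon\,\nu_\varepsilon(z)\,df(x)\,df(y).
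$$
Let $H=\nabla w$, a symmetric matrix. We compare $\mathrm{II}$ with
$$
Q=\int\big[(\operatorname{tr}H)S^2-\varepsilon\,\nabla S^\top H\,\nabla S\big](p)\,dp .
$$
With $\bar x=(x+y)/2$, we have $\nu_{\varepsilon/2}(x-p)\nu_{\varepsilon/2}(y-p)=\nu_\varepsilon(z)\nu_{\varepsilon/4}(p-\bar x)$. Also $\nabla S(p)=\frac2\varepsilon\int(x-p)\nu_{\varepsilon/2}(x-p)\,df(x)$. Substituting $p=\bar x+\zeta$ shows that $Q$ is the integral against $df(x)\,df(y)$ of
$$
\nu_\varepsilon(z)\int\Big[\operatorname{tr}H-\frac4\varepsilon\,\zeta^\top H\zeta+\frac1\varepsilon\,z^\top Hz\Big]\nu_{\varepsilon/4}(\zeta)\,d\zeta,\qquad H=H(\bar x+\zeta).
$$
If $H$ is frozen at $\bar x$, the first two terms cancel after integration. Moreover,
$$
|z\cdot(w(x)-w(y))-z^\top H(\bar x)z|\le C\|\nabla^2w\|_\infty|z|^3 .
$$
Therefore the kernels of $\mathrm{II}$ and $Q$ differ by at most
$$
C\|\nabla^2w\|_\infty\sqrt\varepsilon\,\big(1+|z|^3\varepsilon^{-3/2}\big)\nu_\varepsilon(z)\le C\delta\,\nu_{2\varepsilon}(z),
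$$
where we used (18) and $\sqrt\varepsilon\le\delta^6$. Since $|f|\le\mu+\bar u$ and $\|\mu+\bar u\|_{2\varepsilon}\le\sqrt D+2\|\bar u\|_{L^2}$, it follows that
$$
|\mathrm{II}-Q|\le C\delta(D+1).
$$

We bound the first term of $Q$ by (16), and the second by the one-sided estimate (15):
$$
Q\le Ca\log(1/\delta)D+Ca\,\varepsilon\|\nabla S\|_{L^2}^2 .
$$
For $q\ge0$, considering $q\le8\log(1/\delta)$ and its complement gives
$$
qe^{-q/2}\le8\log(1/\delta)\,e^{-q/2}+8\delta\,e^{-q/4}.
$$
Apply this with $q=\varepsilon|\xi|^2$ in Fourier variables. By (5), $\|f\|_{\varepsilon/2}\le2^{m/4}\|\mu\|_\varepsilon+\|\bar u\|_{L^2}\le C(\sqrt D+1)$. Hence
$$
\varepsilon\|\nabla S\|_{L^2}^2\le8\log(1/\delta)D+C\delta(D+1),
$$
and we conclude that
$$
\mathrm{II}\le Ca\big[\log(1/\delta)D+\delta\big].
$$
Using (16) in place of (15) would have produced $\log^2(1/\delta)$, which Step 5 cannot absorb.

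### Step 4. The consistency term

Put $h=\bar u-U$. Then $\nabla\bar u-\bar uw=\nabla h-hw+\delta w$. By (17) and (18), this field is in $H^1$, and its divergence has $L^2$ norm at most $C\varepsilon\delta^{-5}+Ca\delta^{1/4}\le Ca\delta^{1/4}$. Integrating by parts and using $\|F\|_{L^2}\le\sqrt D$, we get
$$
\mathrm{III}\le Ca\,\delta^{1/4}\sqrt D\le Ca\,(D+\delta^{1/2}).
$$
Steps 2–4 prove (14).

### Step 5. Iteration in time

Choose $0=t_0<\dots<t_J=T$ with $C_1\int_{t_j}^{t_{j+1}}a\le\alpha/2$. This partition does not depend on $\varepsilon$ or $\delta$. Put
$$
e(t)=\|\mu_t-u_t\|_\varepsilon^2,\qquad\eta_j=\varepsilon+\mathcal R+\sup_{t\le t_j}e(t),
$$
so that $\eta_0=\eta$. By (8) and the $L^2$ contractivity of the heat flow,
$$
|\sqrt D-\sqrt e|\le C\delta^{\alpha/2}.\tag{19}
$$
Suppose $\eta_j\le2^{-12}$, and take $\delta=\eta_j^{1/12}$. Then $\delta\le1/2$ and $\sqrt\varepsilon\le\delta^6$. Gronwall's inequality applied to (14) gives, on $[t_j,t_{j+1}]$,
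$$
D(t)\le\delta^{-\alpha/2}\big(D(t_j)+\delta^{1/2}+\mathcal R\big)\le C\delta^{-\alpha/2}\delta^\alpha .
$$
With (19), this yields $\eta_{j+1}\le C\eta_j^{\alpha/24}$. If $\eta$ is small enough, we can repeat the argument $J$ times. We obtain $\eta_J\le C\eta^\kappa$ with $\kappa=(\alpha/24)^J$. ∎

## Appendix C. Proof of Theorem 4

By Appendix B, $\eta_J\to0$. Use the single value $\delta=\eta_J^{1/12}$ on all of $[0,T]$. By (19), $\sup_tD\le C\delta^\alpha$. Integrating (14) gives
$$
\mathcal G:=\int_0^T\!\!\int\rho\,|s-w|^2d\mu\,dt\le C\delta^\alpha\log(1/\delta)\to0 .
$$

Fix $R_0$, and choose $R$ such that $|\varphi_t(x)|\le R-1$ for $|x|\le R_0$ and $t\le T$. Put $Z_t=|X_t-\varphi_t(X_0)|$. By (7), for almost every $t$,
$$
\dot Z_t\le\Lambda t^{\alpha-1}Z_t+|s_t(X_t)+r_t-\nabla\log u_t(X_t)| .
$$
If $|X_0|\le R_0$, then $X_t\in B_R$ until $Z_t$ first reaches one. On this event, Gronwall's inequality gives
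$$
1\wedge\sup_{t\le T}Z_t\le C\int_0^T\mathbf 1_{B_R}(X_t)\,|s+r-\nabla\log u_t|\,dt .
$$
By Lemma 1, $\mathbb E[\mathbf 1_{B_R}(X_t)/\rho_t(X_t)]\le CR^m$. The Cauchy–Schwarz inequality therefore yields
$$
\mathbb E\Big[1\wedge\sup_{t\le T}Z_t\Big]\le\mu_0(|x|>R_0)+CR^{m/2}\big(\sqrt{\mathcal G}+\sqrt{\mathcal R}\big)+C\int_0^T\sup_{B_R}|w_t-\nabla\log u_t|\,dt .
$$
The last integrand tends to zero for each $t>0$, and it is at most $C\sqrt{a(t)}(1+R)$ by (9). So the last two terms vanish in the limit. By (6), $\mu_0\to\pi$ weakly. Letting $R_0\to\infty$ completes the proof. ∎

## Appendix D. Proof of Lemma 6

Write $\rho_i=\rho_t(x_i)$, $s_i=s_t(x_i)$, $z_{ij}=x_j-x_i$ and $b=(\log N)/\varepsilon$. The posterior weights of the DAE are $P_{ij}=\nu_\varepsilon(z_{ij})/(N\rho_i)$, and $s_i=\varepsilon^{-1}\sum_jP_{ij}z_{ij}$.

Since $N\rho_i\ge\nu_\varepsilon(0)$, we have $\sum_jP_{ij}e^{|z_{ij}|^2/2\varepsilon}\le N$. By Jensen's inequality, every configuration satisfies
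$$
\sum_jP_{ij}|z_{ij}|^2\le2\varepsilon\log N,\qquad|s_i|^2\le2b.\tag{20}
$$
In particular, (1) has global solutions. Let $(v,v')_t=N^{-1}\sum_i\rho_i(t)\,v_i\cdot v_i'$, with norm $|v|_t$.

Assume $\tau>0$. Within one layer, the velocities $v_i=\dot x_i=-s_i(k\tau)$ are constant. Put $\beta_{ij}=-z_{ij}\cdot(v_j-v_i)/\varepsilon$. Differentiation gives
$$
\frac d{dt}\log\rho_i=\sum_jP_{ij}\beta_{ij},\qquad\dot s_i=\frac1\varepsilon\sum_jP_{ij}\big[v_j-v_i+\beta_{ij}(z_{ij}-\varepsilon s_i)\big].
$$
By (20), the first expression is at most $4b$ in absolute value. So the norms $|\cdot|_t$ within one layer differ by a factor of at most $e^{2\gamma}$. Again by (20),
$$
|\dot s_i|\le\frac1\varepsilon\sum_jP_{ij}c_{ij}\big(|v_i|+|v_j|\big),\qquad c_{ij}=2\log N+\frac{2|z_{ij}|^2}\varepsilon .
$$
The nonnegative matrix $(P_{ij}c_{ij})$ has row sums at most $6\log N$, and $\rho_iP_{ij}c_{ij}$ is symmetric. By Schur's test, its operator norm for the weights $\rho_i$ is at most $6\log N$. Hence $|\dot s|_t\le12b|v|_t$. The residual is $r(t)=s(k\tau)-s(t)$, so
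$$
|r(t)|_t\le12\gamma e^{4\gamma}|v|_t\le14\gamma|v|_t\le\tfrac12|v|_t.\tag{21}
$$
For $\tau=0$ we have $r=0$, and (21) is trivial.

In either case,
$$
\frac d{dt}\|\mu_t^N\|_\varepsilon^2=2(s,v)_t=-2(v+r,v)_t\le-|v|_t^2 .
$$
The quantity $\|\mu_t^N\|_\varepsilon^2$ starts at $\mathcal E+1/n$ and is always at least $1/n$. Therefore $\int_0^\infty|v|_t^2\,dt\le\mathcal E$, and (21) gives the bound on $\mathcal R$. ∎
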